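# Correntropy Invents Outliers: A Sharp Bandwidth Threshold for Subspace Learning on High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspace models trained with the maximum correntropy criterion are used to flag outliers by their reconstruction errors, often with a subspace dimension $K$ comparable to the number $n$ of samples and with $d\gg n$ features. We ask what such a model reports when there is nothing to flag. Let the data be standard Gaussian noise plus any signal of rank $o(n^{3/2}/d^{1/2})$, with $n\ll d\ll n^3$ and $K/n\to\alpha\in(0,1)$. We prove a sharp transition at a squared bandwidth of order $d\sqrt{d/n}$. Above it, every near-optimal solution gives almost all samples the same error. Below it, none does. The critical value is located within a factor $1.44$ for every $\alpha$ and equals $\frac{2}{3\pi}d\sqrt{d/n}$ for $\alpha=1/2$. The errors split into exactly two explicit levels, immediately below the threshold if $\alpha=1/2$, and below a second explicit bandwidth for every $\alpha$. For sufficiently orthogonal deterministic data, we also show that every set of $K$ samples is nearly interpolated by a locally optimal subspace.**

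***Index Terms*—Maximum correntropy criterion (MCC), subspace learning, outlier detection, phase transition, free convolution.**

## I. Introduction

The maximum correntropy criterion (MCC) [2] makes a learning method robust by giving small weights to samples with large errors. Zhou *et al.* [1] built the sparse subspace model GLoRSS on it, and they demonstrate robustness by showing that corrupted images stand out in a plot of the reconstruction errors. Their feature selection experiments use $K=100$ on face data sets with a few hundred samples at most and thousands of features.

In this regime the subspace may have many more dimensions than the signal needs. Least squares shares the spare dimensions evenly among the samples. Correntropy is convex in the squared errors, so it gains by fitting some samples well and abandoning the others. Can the criterion therefore split statistically identical samples into apparent inliers and outliers, and at which bandwidth does this begin?

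Our contributions are the following.

1) For Gaussian noise plus a low-rank signal, in the regime of Section III-B, we prove that the splitting has a sharp bandwidth threshold. We give a variational formula and explicit bounds for every $\alpha$, and a closed form for $\alpha=1/2$.

2) In the same regime we determine the limiting error distribution throughout the split phase when $\alpha=1/2$, and beyond an explicit second threshold for every $\alpha$. It has two atoms, and the lower one carries $K+o(n)$ samples.

3) For deterministic data whose Gram matrix is sufficiently close to a multiple of the identity, we describe all local maximizers over subspaces. Under a stronger closeness condition there are exactly $\binom nK$ of them.

Section II discusses earlier work, and Section III sets up the problem. Section IV states the results, Section V relates them to the bandwidth rule of [1], and Section VI concludes. The proofs are in the Appendices. Table I collects the notation.

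**TABLE I. Notation**

| Notation | Description |
|---|---|
| $n,\ d,\ K$ | Numbers of samples and features, subspace dimension |
| $e_i$ | Squared reconstruction error of sample $i$ |
| $\varepsilon,\ c$ | $\sqrt{n/d}$ and $d/(2\sigma^2)$, where $\sigma$ is the bandwidth |
| $\langle v\rangle,\ \nu_{\mathbf v}$ | Mean and empirical law of the entries of $\mathbf v\in\mathbb R^n$ |
| $\lambda_j(\cdot)$ | The $j$th largest eigenvalue |
| $\mathsf{sc},\ \boxplus$ | Semicircle law on $[-2,2]$, free additive convolution |

## II. Related Works

Correntropy-based principal component analysis (PCA) was developed by He *et al.* [3]; see also [4]. These papers and [1] study algorithms and do not describe the error distribution at an optimum. For the least absolute deviations loss, Lerman *et al.* [5] prove global recovery by reweighted PCA, when the inliers lie on a subspace of the fitted dimension.

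High-dimensional theory for robust scatter estimators finds no splitting: on Gaussian data, the weights of Maronna's and Tyler's estimators become equal [6], [7]. Projection pursuit does find spurious structure in Gaussian data [8], [9], but those results concern projections of fixed dimension, whereas here $K$ is proportional to $n$.

The closest work is in physics. Our limit problem is the ground-state problem of the adiabatic Holstein model with a semicircular band. Up to normalization, the constants $3\pi/4$ and $27/8$ and equation (6) below correspond to dynamical mean-field computations for that model [10], [11], and we do not claim them as new numbers. We add the reduction from correntropy and proofs of global optimality over all configurations. Our use of concavity in the squared potential is in the spirit of Kennedy and Lieb [12]. The existence part of Theorem 3 is an analogue of the strong-coupling construction in [13]. Concentration of spectral statistics at speed $n^2$ goes back to [14].

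## III. Correntropy Subspace Learning on Noise

### A. The Model

Let $X=[\mathbf p_1,\dots,\mathbf p_n]^\top\in\mathbb R^{n\times d}$ and $e_i=\|\mathbf p_i^\top-\mathbf p_i^\top WH\|_2^2$. The model of [1] maximizes

$$
\Psi(W,H)=\frac12\sum_{i=1}^n e^{-e_i/2\sigma^2}-\frac\mu2 Tr(W^\top X^\top LXW)-\beta\|W\|_{2,1}\tag{1}
$$

over $W\in\mathbb R_+^{d\times K}$ and $H\in\mathbb R^{K\times d}$. Here $L\succeq0$ is a graph Laplacian and $\mu,\beta\ge0$ are arbitrary.

Replacing $(W,H)$ by $(tW,H/t)$ with $t\to0$ removes both penalties and keeps every $e_i$. Hence $\sup\Psi$ equals the supremum of the first term, and it need not be attained.

The sign constraint costs at most one dimension. If $B\in\mathbb R^{d\times(K-1)}$ has orthonormal columns, then

$$
W=[\,B+\mathbf 1\mathbf 1^\top,\ \mathbf 1\,]\ge0,\qquad H=[\,B,\ -B\mathbf 1\,]^\top\tag{2}
$$

give $WH=BB^\top$.

### B. The Asymptotic Regime

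*Assumption A:* $X=S+Z$, where $Z$ has independent $N(0,1)$ entries and $S$ has rank at most $r$. As $n\to\infty$,

$$
\frac dn\to\infty,\qquad \frac Kn\to\alpha\in(0,1),\qquad r+1=o(n\varepsilon),\qquad \frac c\varepsilon=\frac{d\sqrt{d/n}}{2\sigma^2}\to u\in(0,\infty).
$$

The matrix $S$ may have any magnitude and may depend on $Z$. The third condition implies $d=o(n^3)$. A larger $u$ means a smaller bandwidth.

We call feasible points *near-optimal* if $\sup\Psi-\Psi(W,H)=o(n^2/d)$ in probability. Their *error profile* is

$$
\mathcal P_n=\frac1n\sum_{i=1}^n\delta_{e_i/d}.
$$

### C. The Limit Problem

For a compactly supported probability measure $\nu$, define

$$
\Lambda(\nu)=\min_{\xi\in\mathbb R}\Big\{\alpha\xi+\int(x-\xi)_+\,d(\nu\boxplus\mathsf{sc})(x)\Big\}.\tag{3}
$$

This is the first moment of the top $\alpha$-fraction of $\nu\boxplus\mathsf{sc}$. Put $T=\Lambda(\delta_0)$. For $\nu=\delta_0$ the minimum is attained at the point $\xi_\alpha$ with $\mathsf{sc}([\xi_\alpha,2])=\alpha$.

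For centered $\nu$ set

$$
\mathcal J(\nu)=\Lambda(\nu)-\frac{\operatorname{Var}\nu}{2u},\qquad J=\sup_\nu\mathcal J(\nu),\qquad \frac1{2u_c(\alpha)}=\sup_{\nu\ne\delta_0}\frac{\Lambda(\nu)-T}{\operatorname{Var}\nu}.\tag{4}
$$

Thus $J>T$ exactly when $u>u_c(\alpha)$. The measure $\nu$ will describe the rescaled fluctuations of the half-quadratic weights.

## IV. The Splitting of the Errors

### A. The Threshold

Let

$$
I_\alpha=2\int_0^1(1-s^2)\sqrt{1-\frac{\xi_\alpha^2s^2}{(1+s^2)^2}}\;ds\ \le\ \frac43 .
$$

*Theorem 1 (Sharp Threshold):* For every $\alpha\in(0,1)$,

$$
\frac{3\pi}4\le\frac{\pi}{I_\alpha}\le u_c(\alpha)<\frac{27}8,\qquad\text{and}\qquad u_c(1/2)=\frac{3\pi}4 .
$$

Under Assumption A, every near-optimal sequence satisfies the following.

1) If $u<u_c(\alpha)$, then $\mathcal P_n\to\delta_{1-\alpha}$ weakly in probability.

2) If $u>u_c(\alpha)$, there is $\eta=\eta(\alpha,u)>0$ such that, with probability tending to one, at least $\eta n$ samples have $e_i/d\le1-\alpha-\eta$ and at least $\eta n$ have $e_i/d\ge1-\alpha+\eta$.

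As $\alpha\to0$ or $1$, the lower bound $\pi/I_\alpha$ tends to $3\pi/(6\pi-16)\approx3.307$, close to the upper bound $3.375$.

The idea of the proof is as follows. For fixed weights the problem is a weighted PCA, whose value concentrates at speed $n^2$. A net of weight vectors has only $e^{O(n)}$ points, so free convolution describes all weight vectors at once, including those chosen from the data. This reduces (1) to (4). The lower bound on $u_c$ then comes from a min-max formula for the logarithmic potential of $\nu\boxplus\mathsf{sc}$.

### B. The Two Error Levels

Define

$$
h(x)=x+\frac1x,\qquad g=\big(\alpha^{1/3}+(1-\alpha)^{1/3}\big)^{3/2}\in(1,2],\qquad u_1(\alpha)=\inf_{x>g}\frac{x^2}{2(h(x)-h(g))}.
$$

Taking $x=4.3$ shows that $u_1(\alpha)<4.55$ for all $\alpha$. Also $u_1(\alpha)\to27/8$ as $\alpha\to0$ or $1$.

*Theorem 2 (Two Levels):* Under Assumption A, every near-optimal sequence satisfies

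$$
\mathcal P_n\to\alpha\,\delta_{(1-\alpha)s}+(1-\alpha)\,\delta_{1-\alpha s},\qquad s=1-\frac{x_*}u,\tag{5}
$$

weakly in probability, in each of the following cases.

1) $\alpha=1/2$ and $u>3\pi/4$. Here $x_*$ is the unique positive solution of

$$
\frac{2\phi}{x}+\frac{4\sin2\phi-\sin4\phi-4\phi}{2x^3}=\frac\pi u,\qquad\phi=\arcsin\min\{x/2,1\}.\tag{6}
$$

2) $\alpha\in(0,1)$ and $u>u_1(\alpha)$. Here $x_*$ is the largest root of $x^3=u(x^2-1)$, and $s=x_*^{-2}$.

The splitting grows quickly. For $\alpha=1/2$ and $u=8/3$, the bandwidth $\sigma$ is only 6% below its critical value. Equation (6) gives $x_*=2$, so half of the samples have error about $d/8$ and the other half about $7d/8$. This happens although the kernel values at both levels tend to one.

Case 1 follows from the equality case of Jensen's inequality. For case 2 we push the mass of $\nu$ out of an interval of length $g$. This cannot decrease $\Lambda$, and it makes $\Lambda$ computable by residues.

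### C. Local Maximizers

The next result is deterministic. It concerns

$$
F(\mathcal E)=\sum_{i=1}^n e^{-e_i/2\sigma^2},\qquad e_i=\operatorname{dist}(\mathbf p_i,\mathcal E)^2,
$$

over all $K$-dimensional subspaces $\mathcal E\subset\mathbb R^d$. *Reweighted PCA* replaces $\mathcal E$ by the top $K$-dimensional eigenspace of $\sum_ie^{-e_i/2\sigma^2}\mathbf p_i\mathbf p_i^\top$.

*Theorem 3 (Memorization):* Let $1\le K<n\le d$, and suppose that $\|XX^\top/d-I\|_2\le\eta\min\{c,1\}$ with $0<\eta\le1/200$.

1) For every set $\mathcal I$ of $K$ samples, $F$ has a local maximizer with $e_i\le32\eta^2d$ for $i\in\mathcal I$ and $e_i\ge\|\mathbf p_i\|_2^2-32\eta^2d$ for $i\notin\mathcal I$. Reweighted PCA started from the span of these samples converges to it.

2) Every local maximizer satisfies $\min\{e_i,\|\mathbf p_i\|_2^2-e_i\}\le5\eta^{2/3}d$ for all $i$.

3) If $\eta\le n^{-3/2}/200$, then $F$ has exactly $\binom nK$ local maximizers.

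For pure Gaussian noise with $n\to\infty$, $d/n\to\infty$ and $c$ bounded below, the hypothesis holds with high probability for some $\eta\to0$. Any $n-K$ samples can then be made to look like outliers by the choice of the starting point.

## V. Consequences for Bandwidth Selection

In [1] the bandwidth is set by $2\sigma^2=\theta\langle e\rangle$, and $\theta$ is tuned over $\{0.1,1,2,\dots,9\}$. Under Assumption A, PCA has $\langle e\rangle=(1-\alpha+o(1))d$. If the rule is evaluated at the PCA solution, the errors therefore split when $\theta$ is below

$$
\theta_c=\frac{\sqrt{d/n}}{(1-\alpha)\,u_c(\alpha)}.
$$

For $\alpha=1/2$ this is $\frac8{3\pi}\sqrt{d/n}$. Table II inserts $K=100$, three data sizes from [1], and the bounds $3\pi/4\le u_c<27/8$.

**TABLE II. The Asymptotic Threshold at the Data Sizes of [1]**

| Size of | $n$ | $d$ | Range for $\theta_c$ |
|---|---|---|---|
| Yale64 | 165 | 4096 | 3.7 to 5.4 |
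| WarpPIE | 210 | 2420 | 1.9 to 2.8 |
| Orl64 | 400 | 4096 | 1.2 to 1.9 |

These numbers are only indicative, since the formula is asymptotic and face images are not low rank plus white noise. They do place the threshold inside the tuning grid.

## VI. Conclusion

Under Assumption A, a two-level error profile can be produced by correntropy alone, so it is not by itself evidence of contamination. We have proved a sharp threshold for this effect at every $\alpha$ and solved the case $\alpha=1/2$ on both sides of it. For $\alpha\neq1/2$ we have not obtained a closed form for $u_c$, nor the profile in the window $u_c<u\le u_1$. Theorems 1 and 2 describe near-optimal points and do not assert that the algorithm of [1] reaches them.

## Appendix A: Reduction to the Limit Problem

Let $G=ZZ^\top/d=I+\varepsilon A$. We use three published facts.

- The spectral law of $A$ tends to $\mathsf{sc}$ in probability [16].
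- With probability tending to one, the singular values of $Z$ lie in $\sqrt d\pm\frac54\sqrt n$ [17]. Hence $\|A\|_2\le3$, and $Tr(A)/n\to0$.
- If $\mathbf v$ is deterministic and uniformly bounded with $\nu_{\mathbf v}\to\nu$, then the spectral law of $A+\operatorname{Diag}\mathbf v$ tends to $\nu\boxplus\mathsf{sc}$ in probability. This is asymptotic freeness for the orthogonally invariant matrix $A$ [18].

Write

$$
\Lambda_k^n(\mathbf v)=\frac1n\sum_{j\le k}\lambda_j(A+\operatorname{Diag}\mathbf v).
$$

*Lemma 1:* If $k/n\to\alpha$, then for every $R$,

$$
\sup_{\langle v^2\rangle\le R^2}\big|\Lambda_k^n(\mathbf v)-\Lambda(\nu_{\mathbf v})\big|\to0\quad\text{in probability}.
$$

Moreover, $\Lambda$ is 1-Lipschitz in the 1-Wasserstein distance, and it does not decrease under a bounded mean-preserving spread.

*Proof:* We have $n\Lambda^n_k(\mathbf v)=\max_PTr(P(A+\operatorname{Diag}\mathbf v))$ over orthogonal projectors of rank $k$. So $\Lambda_k^n$ is convex, and $|\Lambda^n_k(\mathbf v)-\Lambda^n_k(\mathbf v')|\le\langle|v-v'|\rangle$. Passing to the limit along deterministic vectors gives the Lipschitz property of $\Lambda$.

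Fix $\eta>0$. Set the entries with $|v_i|>R^2/\eta$ to zero and round the others to multiples of $\eta$. This changes both $\Lambda^n_k(\mathbf v)$ and $\Lambda(\nu_{\mathbf v})$ by at most $2\eta$. It therefore suffices to treat the $e^{O(n)}$ vectors with entries in a fixed finite set.

On $\{\|Z\|_2\le2\sqrt d\}$ we have $\|A-A'\|_F\le4\|Z-Z'\|_F/\sqrt n$, so $\Lambda_k^n(\mathbf v)$ is a $(4/n)$-Lipschitz function of $Z$. Extend it to all $Z$ with the same constant. By Gaussian concentration, the extension is within $\eta$ of its median except with probability $2e^{-n^2\eta^2/32}$.

These medians approach $\Lambda(\nu_{\mathbf v})$ uniformly over the finite grid. Otherwise a violating sequence would have a subsequence along which $\nu_{\mathbf v}$ converges, contradicting the third fact. A union bound proves the uniform limit.

Finally, take independent copies $(v_i,v_i')$ of a bounded pair with $E[v'\mid v]=v$. For fixed $A$, convexity gives $\Lambda_k^n(\mathbf v)\le E[\Lambda_k^n(\mathbf v')\mid\mathbf v]$. Letting $n\to\infty$ proves the last claim. ∎

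*Lemma 2:* Under Assumption A, every near-optimal sequence has associated vectors $\mathbf v$ such that, in probability,

$$
\langle v\rangle=0,\qquad\langle v^2\rangle^{1/2}\le2u+o(1),\qquad\mathcal J(\nu_{\mathbf v})\to J,
$$

and, uniformly over all but $o(n)$ indices,

$$
e_i/d=1-\alpha-v_i/u+o(1).\tag{7}
$$

If $\mathcal J$ has a unique compactly supported maximizer, then $\nu_{\mathbf v}$ converges to it.

*Proof:* By passing to subsequences we may treat all limits in probability as almost sure. Put $q_i=1-e_i/d$ and

$$
\mathcal V=\frac1{c\varepsilon}\log\big\langle e^{c(q-K/n)}\big\rangle .
$$

The first term of (1) equals $\frac n2e^{-c(1-K/n)}e^{c\varepsilon\mathcal V}$. The Gibbs variational formula gives

$$
\mathcal V=\max_{\mathbf w\ge0,\ \langle w\rangle=1}\Big\{\frac{1-K/n-\langle we\rangle/d}{\varepsilon}-\frac{\langle w\log w\rangle}{c\varepsilon}\Big\},\tag{8}
$$

with maximizer $w_i=e^{cq_i}/\langle e^{cq}\rangle$.

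Write $\mathbf w=\mathbf 1+\varepsilon\mathbf v$, $D=\operatorname{Diag}\mathbf w$, and $R_k=\frac1n\sum_{j>k}\lambda_j(D^{1/2}GD^{1/2})$. Then

$$
D^{1/2}GD^{1/2}=I+\varepsilon\big(\operatorname{Diag}\mathbf v+D^{1/2}AD^{1/2}\big).
$$

If $0\le w_i\le2$, then $\|D^{1/2}AD^{1/2}-A\|_F=O(\varepsilon\|\mathbf v\|_2)$. Since $\langle v\rangle=0$, $Tr(A)/n\to0$ and $r+1=o(n\varepsilon)$, it follows that for $|k-K|\le r+1$,

$$
\frac{1-K/n-R_k}{\varepsilon}=\Lambda_k^n(\mathbf v)+o(1)\big(1+\langle v^2\rangle^{1/2}\big).\tag{9}
$$

*Lower bound.* Given a centered $\nu$, choose bounded centered vectors $\mathbf v$ with $\nu_{\mathbf v}\to\nu$. Take a $(K-1)$-dimensional subspace containing the rows of $S$ and the top $K-1-r$ right singular vectors of $D^{1/2}Z$. By (2), its projector is feasible, and it has $\langle we\rangle/d\le R_{K-1-r}$. Also $\langle w\log w\rangle=\varepsilon^2\langle v^2\rangle/2+O(\varepsilon^3)$.

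By (8), (9) and Lemma 1, this point has $\mathcal V\ge\mathcal J(\nu)-o(1)$. Hence $\sup\mathcal V\ge J-o(1)$. Since $nc\varepsilon\sim un^2/d$, every near-optimal sequence has $\mathcal V\ge J-o(1)$.

*Upper bound.* For a near-optimal point, let $\mathbf w$ be the maximizer in (8). Since $J\ge T>0$, eventually $\langle e^{cq}\rangle\ge1$, and so $w_i\le e^c$. Taylor's formula then gives $\langle w\log w\rangle\ge e^{-c}\varepsilon^2\langle v^2\rangle/2$.

The matrix $XWH-S$ has rank at most $K+r$. The Eckart–Young theorem therefore gives $\langle we\rangle/d\ge R_{K+r}$, and

$$
J-o(1)\le\mathcal V\le\Lambda^n_{K+r}(\mathbf v)-\frac{1-o(1)}{2u}\langle v^2\rangle+o(1).
$$

Because $\Lambda^n_{K+r}(\mathbf v)\le3+\langle v^2\rangle^{1/2}$, both $\langle v^2\rangle$ and $\mathcal V$ are bounded. Lemma 1 now gives $\mathcal J(\nu_{\mathbf v})\to J$. The inequality $\Lambda(\nu_{\mathbf v})\le T+\langle v^2\rangle^{1/2}$ gives the bound $2u+o(1)$.

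The formula for $w_i$ reads

$$
q_i=K/n+\varepsilon\mathcal V+c^{-1}\log(1+\varepsilon v_i).
$$

This proves (7) on the indices with $|v_i|\le b_n$, where $b_n\to\infty$ slowly enough. Only $o(n)$ indices are excluded.

*Convergence.* Extend $\Lambda$ by continuity to laws of finite variance, which leaves $J$ unchanged. The laws $\nu_{\mathbf v}$ are precompact in the 1-Wasserstein distance. By lower semicontinuity of the variance, every limit maximizes $\mathcal J$.

It remains to show that a maximizer has compact support. Shifting a law by $m$ adds $\alpha m$ to $\Lambda$. So a maximizer, shifted by $\alpha u$, maximizes $\Lambda(\nu)-\int v^2d\nu/(2u)$ over all laws of finite variance. Clipping to $[-u,u]$ lowers $\Lambda$ by at most $\int(|v|-u)_+d\nu$ and lowers the penalty by $\int(v^2-u^2)_+d\nu/(2u)$. The second quantity is strictly larger unless the support already lies in $[-u,u]$. ∎

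## Appendix B: Solution of the Limit Problem

All measures here have compact support. Let $\rho=\nu\boxplus\mathsf{sc}$ and $\mathcal G_\nu(\omega)=\int(\omega-v)^{-1}d\nu(v)$. We use the subordination equation [15]: for $\operatorname{Im}z>0$, the point $\omega=z-\mathcal G_\rho(z)$ lies in the upper half-plane and satisfies

$$
\mathcal G_\rho(z)=\mathcal G_\nu(\omega),\qquad z=\omega+\mathcal G_\nu(\omega).\tag{10}
$$

Put $Q(\omega)=\int|\omega-v|^{-2}d\nu(v)$ and $\ell_\nu(z)=\int\log|z-x|^2d\rho(x)$.

### A. A Min-Max Formula

*Lemma 3:* For $z=\xi+it$ with $t>0$, we have $\ell_\nu(z)=\min_{a\in\mathbb R}\max_{b>0}f(a,b)$, where

$$
f(a,b)=\int\log\big((a-v)^2+b^2\big)d\nu(v)+(a-\xi)^2-(b-t)^2 .
$$

The optimal point $a+ib$ is the unique solution of $z=\omega+\mathcal G_\nu(\omega)$ in the upper half-plane.

*Proof:* By (10),

$$
\int\log(z-x)\,d\rho=\int\log(\omega-v)\,d\nu+\tfrac12(z-\omega)^2,
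$$

since both sides have derivative $\mathcal G_\rho(z)$ and equal $\log z+o(1)$ at infinity. Taking twice the real part shows that $\ell_\nu(z)$ is the value of $f$ at $\omega$. The function $f$ is harmonic, and its critical points are the solutions of $z=\omega+\mathcal G_\nu(\omega)$.

We have $f_b=2b\,(Q(a+ib)-1+t/b)$. The bracket has negative derivative in $b$ and decreases from $+\infty$ to $-1$. So $f(a,\cdot)$ has a unique critical point $b(a)$, which is its maximizer, and $f_{bb}<0$ there. By harmonicity,

$$
\frac{d^2}{da^2}f(a,b(a))=-f_{bb}-\frac{f_{ab}^2}{f_{bb}}>0 .
$$

Thus $f$ has only one critical point, and it realizes the min-max. ∎

*Lemma 4:* Every centered $\nu$ satisfies

$$
\Lambda(\nu)\le T+\frac{I_\alpha}{2\pi}\operatorname{Var}\nu.
$$

If $\alpha=1/2$, the constant is best possible. In that case, for $u>3\pi/4$, the unique maximizer of $\mathcal J$ is $\frac12(\delta_{x_*/2}+\delta_{-x_*/2})$, with $x_*$ given by (6).

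*Proof:* Let $y=\operatorname{Var}\nu$ and $z=\xi_\alpha+it$. Let $a$ be the minimizer in Lemma 3 for $\delta_0$. Lemma 3 and Jensen's inequality give

$$
\ell_\nu(z)\le M_t(y):=\max_{b>0}\big\{\log(y+a^2+b^2)+(a-\xi_\alpha)^2-(b-t)^2\big\},\tag{11}
$$

and $M_t(0)=\ell_{\delta_0}(z)$.

The maximizing $b$ solves $(y+a^2+b^2)^{-1}=1-t/b$, so it strictly decreases with $y$. Therefore $M_t'(y)=1-t/b$ strictly decreases, and $M_t$ is strictly concave. By (10), $M_t'(0)=|\mathcal G_{\mathsf{sc}}(z)|^2$.

Use $\xi_\alpha$ in (3), together with $x_+=(x+|x|)/2$ and $\int_0^\infty\log(1+x^2/t^2)\,dt=\pi|x|$. Since $\rho$ and $\mathsf{sc}$ are centered, we obtain

$$
\Lambda(\nu)-T\le\Phi(y):=\frac1{2\pi}\int_0^\infty\big(M_t(y)-M_t(0)\big)dt\le\frac y{2\pi}\int_0^\infty|\mathcal G_{\mathsf{sc}}(\xi_\alpha+it)|^2dt .\tag{12}
$$

Let $s=|\mathcal G_{\mathsf{sc}}(z)|\in(0,1)$. From $z=\mathcal G_{\mathsf{sc}}+1/\mathcal G_{\mathsf{sc}}$ we get

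$$
t=(1/s-s)\sqrt{1-\xi_\alpha^2/(s+1/s)^2},
$$

which decreases from $\infty$ to $0$. The last integral in (12) is thus $\int_0^12st\,ds=I_\alpha$.

Now let $\alpha=1/2$, so that $\xi_\alpha=a=0$. For $\nu=\frac12(\delta_{\sqrt y}+\delta_{-\sqrt y})$, symmetry makes (11) and the first inequality of (12) equalities. For any other centered $\nu$, the function $v^2$ is not constant, so both inequalities are strict.

The function $\Phi$ is strictly concave with $\Phi'(0)=2/(3\pi)$, which shows that the constant is best possible. To compute $\Phi'$, substitute $t=b-b/(y+b^2)$ and then $b=\sqrt y\cot\psi$. With $\phi=\arcsin\min\{\sqrt y,1\}$,

$$
2\pi\Phi'(y)=\int_0^\infty\frac{dt}{y+b^2}=\frac1{\sqrt y}\int_0^{\phi}\Big(1+\frac{\cos2\psi\,\sin^2\psi}{y}\Big)d\psi .
$$

For $x=2\sqrt y$ this is the left side of (6), and it tends to zero as $y\to\infty$. So for $u>3\pi/4$, the function $\Phi(y)-y/(2u)$ has a unique maximizer, determined by (6). ∎

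### B. Measures with a Gap

*Lemma 5:* Let $\nu=\nu_++\nu_-$, with masses $\alpha$ and $1-\alpha$. Suppose that $v-v'\ge g$ for all $v\in\operatorname{supp}\nu_+$ and $v'\in\operatorname{supp}\nu_-$. Then

$$
\Lambda(\nu)-\alpha\int v\,d\nu=\iint h(v-v')\,d\nu_+(v)\,d\nu_-(v').
$$

*Proof:* By continuity we may assume that the gap exceeds $g$. The numbers $r_+=(\alpha g)^{1/3}$ and $r_-=((1-\alpha)g)^{1/3}$ satisfy

$$
r_++r_-=g,\qquad \frac{\alpha}{r_+^2}+\frac{1-\alpha}{r_-^2}=1.
$$

Both sides of the claim are translation invariant. We may therefore place $\operatorname{supp}\nu_+$ in $(r_+,\infty)$ and $\operatorname{supp}\nu_-$ in $(-\infty,-r_-)$. Then $Q<1$ on the boundary $\Gamma$ of a large right half-disc centered at $0$.

Let $\mathcal G=\mathcal G_\nu$ and $z(\omega)=\omega+\mathcal G(\omega)$. Since $\operatorname{Im}z=(1-Q)\operatorname{Im}\omega$, the uniqueness in Lemma 3 and conjugation give $\mathcal G_\rho(z(\omega))=\mathcal G(\omega)$ at nonreal points near $\Gamma$.

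Also $z'(0)=1-Q(0)>0$. So $\mathcal G_\rho$ extends analytically across the real axis near $z(0)$, with real values there, and $z(0)\notin\operatorname{supp}\rho$. The curve $z(\Gamma)$ meets the real axis only at $z(0)$ and at a point to the right of $\operatorname{supp}\rho$. It winds once around the part of $\rho$ to the right of $z(0)$, and not around the rest.

The mass of that part is

$$
\frac1{2\pi i}\oint_\Gamma\mathcal G(1+\mathcal G')\,d\omega=\alpha.
$$

Its first moment is therefore $\Lambda(\nu)$. Integrating by parts and taking residues,

$$
\begin{aligned}
\Lambda(\nu)&=\frac1{2\pi i}\oint_\Gamma(\omega+\mathcal G)\,\mathcal G\,(1+\mathcal G')\,d\omega
=\frac1{2\pi i}\oint_\Gamma\Big(\omega\mathcal G+\frac{\mathcal G^2}2\Big)d\omega\\
&=\int v\,d\nu_++\iint\frac{d\nu_+(v)\,d\nu_-(v')}{v-v'} .
\end{aligned}
$$

Finally, $\int v\,d\nu_+-\alpha\int v\,d\nu=\iint(v-v')\,d\nu_+d\nu_-$. ∎

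*Lemma 6:* If $u>u_1(\alpha)$, the unique maximizer of $\mathcal J$ is $\alpha\delta_{(1-\alpha)x_*}+(1-\alpha)\delta_{-\alpha x_*}$, where $x_*$ is the largest root of $x^3=u(x^2-1)$.

*Proof:* Let $M=\max_{x\ge g}\{h(x)-x^2/(2u)\}$. The hypothesis says that $M>h(g)$, so the maximum is interior. The derivative is $x(x^{-1}-x^{-3}-u^{-1})$, and $x^{-1}-x^{-3}$ is unimodal. Hence $x_*$ is the only maximizer. By Lemma 5, the stated measure has $\mathcal J=\alpha(1-\alpha)M$.

Now take any centered $\nu$. Let $N(v)=\min\{1,v_+/g\}$, and let $\tilde\nu$ be a translate of $\nu$ with $\int N\,d\tilde\nu=\alpha$. Move each point $v$ to $\max\{v,g\}$ with probability $N(v)$, and to $\min\{v,0\}$ otherwise. This is a mean-preserving spread, and its result satisfies the hypothesis of Lemma 5. Since $\operatorname{Var}\nu=\iint(v-v')_+^2d\tilde\nu\,d\tilde\nu$, Lemmas 1 and 5 give

$$
\mathcal J(\nu)-\alpha(1-\alpha)M\le\iint\Big(k(v,v')-\frac{(v-v')_+^2}{2u}\Big)d\tilde\nu(v)\,d\tilde\nu(v'),\tag{13}
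$$

where

$$
k(v,v')=N(v)\big(1-N(v')\big)\Big[h\big(\max\{v,g\}-\min\{v',0\}\big)-M\Big].
$$

We show that the integrand is nonpositive. If $v\le0$ or $v'\ge g$, then $k=0$. Otherwise there are four cases.

- If $0<v\le g$ and $0\le v'<g$, then $k<0$ because $h(g)<M$.
- If $v\ge g$ and $v'\le0$, the claim is the definition of $M$.
- If $v>g$ and $0<v'<g$, put $p=1-v'/g$. Then $k=p\,(h(v)-M)$ and $v-v'=v-g+gp$.

  For $v\le2g$ we have $h(v)-M\le2g(v-g)/u$, since this holds at $v=g$ and $v=2g$ and $h$ is convex. The claim follows from $(v-g+gp)^2\ge4gp(v-g)$.

  For $v\ge2g$ we have $k\le pv^2/(2u)$, and $(v-g+gp)^2-pv^2=(1-p)\big((v-g)^2-g^2p\big)\ge0$.
- If $0<v<g$ and $v'<0$, apply the previous case to $(g-v',\,g-v)$.

Thus $\mathcal J(\nu)\le\alpha(1-\alpha)M$.

If equality holds, the continuous integrand in (13) vanishes on $\operatorname{supp}\tilde\nu\times\operatorname{supp}\tilde\nu$. Taking $v=v'$ excludes support in $(0,g)$. Two distinct points on the same side of this interval have $k=0$ and are excluded too. So $\tilde\nu$ has two atoms, the upper one has mass $\alpha$, and their distance is $x_*$. ∎

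### C. Proofs of Theorems 1 and 2

Lemma 4 gives $u_c\ge\pi/I_\alpha$ and $u_c(1/2)=3\pi/4$.

For the upper bound, note that $s\mapsto\xi_s$ is strictly convex on $[0,1/2]$, with end values $2$ and $0$. Hence $\xi_s<2-4s$ on $(0,1/2)$. Integrating, and using symmetry for $\alpha>1/2$, gives $T<2\alpha(1-\alpha)$.

The centered law with masses $\alpha$ and $1-\alpha$ at distance $3$, the former on top, has variance $9\alpha(1-\alpha)$. By Lemma 5 it has $\Lambda=\frac{10}3\alpha(1-\alpha)$. So the supremum defining $u_c$ in (4) exceeds $4/27$, and $u_c<27/8$.

Let $\mathbf v$ be as in Lemma 2. If $u<u_c$, then $J=T$ and

$$
\mathcal J(\nu_{\mathbf v})\le T-\Big(\frac1{2u}-\frac1{2u_c}\Big)\langle v^2\rangle .
$$

Thus $\langle v^2\rangle\to0$, and (7) gives part 1 of Theorem 1.

If $u>u_c$, put $\gamma=(J-T)/3>0$. The Lipschitz property gives $\langle|v|\rangle\ge J-T-o(1)$. Since $\langle v\rangle=0$, the positive and negative parts of $\mathbf v$ eventually both have mean at least $\gamma$. By the Cauchy–Schwarz inequality, each of the sets $\{i:v_i\ge\gamma/2\}$ and $\{i:v_i\le-\gamma/2\}$ contains a fraction at least $\gamma^2/(4\langle v^2\rangle)$ of the indices. With (7) and the bound on $\langle v^2\rangle$, this proves part 2.

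Theorem 2 follows from (7), the last statement of Lemma 2, and the unique maximizers in Lemmas 4 and 6. ∎

## Appendix C: Proof of Theorem 3

Divide the data by $\sqrt d$, and put $\bar c=\min\{c,1\}$ and $\delta=\eta\bar c$. Then $G=XX^\top$ satisfies $\|G-I\|_2\le\delta$, and $F=\sum_iw_i$ with $w_i=e^{-ce_i}$.

Let $P$ be the projector onto $\mathcal E$, and now write $q_i=\|P\mathbf p_i\|_2^2$. Put $D=\operatorname{Diag}\mathbf w$ and $C=X^\top DX$. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the nonzero eigenvalues of $C$, and let $p_{ij}$ be the coordinates of $\mathbf p_i$ in a corresponding orthonormal eigenbasis.

We need three facts. First, $(1-\delta)D\preceq D^{1/2}GD^{1/2}\preceq(1+\delta)D$. So $\lambda_j$ is within a factor $1\pm\delta$ of the $j$th largest weight.

Second, the $i$th column $\tilde{\mathbf p}_i$ of $X^\top G^{-1}$ satisfies $C\tilde{\mathbf p}_i=w_i\mathbf p_i$. Hence

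$$
\sum_j\Big(\frac{w_i}{\lambda_j}-1\Big)^2p_{ij}^2=\|\tilde{\mathbf p}_i-\mathbf p_i\|_2^2=(G^{-1}-2I+G)_{ii}\le2\delta^2.\tag{14}
$$

Third, convexity of the exponential gives

$$
F(\mathcal E')\ge F(\mathcal E)+c\,Tr\big(C(P'-P)\big).
$$

So reweighted PCA never decreases $F$. Also, a local maximizer of $F$ locally maximizes $Tr(CP)$, and is therefore a top $K$-dimensional eigenspace of its own matrix $C$.

*Part 1.* Let $\mathcal B_{\mathcal I}$ be the closed convex set of vectors $\mathbf e$ with $0\le e_i\le0.1$ on $\mathcal I$ and $e_i\ge0.8$ off $\mathcal I$. For $\mathbf e\in\mathcal B_{\mathcal I}$, the first fact and $1-e^{-0.7c}\ge\bar c/2$ give

$$
\lambda_1\le2,\qquad\lambda_{K+1}\le2e^{-0.8c},\qquad\lambda_K-\lambda_{K+1}\ge\tfrac14\bar c\,e^{-0.1c}.
$$

They also give $|w_i/\lambda_j-1|\ge\bar c/4$ whenever $i\in\mathcal I$ and $j>K$, or $i\notin\mathcal I$ and $j\le K$. By (14), one step of reweighted PCA yields

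$$
e_i'\le32\eta^2\quad(i\in\mathcal I),\qquad q_i'\le32\eta^2\quad(i\notin\mathcal I).\tag{15}
$$

So the step maps $\mathcal B_{\mathcal I}$ into itself.

Now vary $\mathbf e$ in a direction $\dot{\mathbf e}$. Since $|\dot w_i|\le cw_i\|\dot{\mathbf e}\|_\infty$,

$$
\|(I-P')\dot CP'\|_2\le c\sqrt{\lambda_1\lambda_{K+1}}\,\|\dot{\mathbf e}\|_\infty.
$$

The off-diagonal block of $\dot P'$ solves a Sylvester equation with this right-hand side, so its norm is at most the same bound divided by $\lambda_K-\lambda_{K+1}$. By (15), $\sqrt{e_i'q_i'}\le8\eta$. Therefore

$$
|\dot e_i'|\le2\sqrt{e_i'q_i'}\;\frac{c\sqrt{\lambda_1\lambda_{K+1}}}{\lambda_K-\lambda_{K+1}}\|\dot{\mathbf e}\|_\infty\le128\eta\,\frac{ce^{-0.3c}}{\bar c}\|\dot{\mathbf e}\|_\infty\le160\eta\|\dot{\mathbf e}\|_\infty .
$$

The step is thus a contraction of $\mathcal B_{\mathcal I}$. It has a unique fixed point, which determines a unique subspace because of the eigenvalue gap.

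The span of the samples in $\mathcal I$ has $e_i=0$ on $\mathcal I$ and $e_i\ge1-\delta$ elsewhere. The iteration started there therefore converges to the fixed subspace.

To see that this subspace is a local maximizer, maximize $F$ over the nonempty compact set of subspaces whose errors lie in $\mathcal B_{\mathcal I}$. One step from a maximizer gives another maximizer, which is interior to this set by (15). It is a local maximizer of $F$, so by the third fact it is the fixed subspace. The same fact shows that no other local maximizer has its errors in $\mathcal B_{\mathcal I}$.

*Part 2.* At a local maximizer, choose the eigenbasis so that its first $K$ vectors span $\mathcal E$. Rotate the $j$th vector toward the $l$th at rate $B_{lj}$, for $j\le K<l$. Then

$$
\dot q_i=2\sum_{j,l}B_{lj}p_{ij}p_{il},\qquad \sum_iw_i\ddot q_i=-2\sum_{j,l}(\lambda_j-\lambda_l)B_{lj}^2.
$$

The condition $\ddot F=c\sum_iw_i\ddot q_i+c^2\sum_iw_i\dot q_i^2\le0$ implies, for each $i$,

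$$
2cw_i\Big(\sum_{j,l}B_{lj}p_{ij}p_{il}\Big)^2\le\sum_{j,l}(\lambda_j-\lambda_l)B_{lj}^2.\tag{16}
$$

Fix $i$, put $\tau=\bar c\,\eta^{2/3}$, and call $j$ *close* if $|w_i/\lambda_j-1|\le\tau$. By (14), the other indices contribute at most $2\eta^{2/3}$ to $\sum_jp_{ij}^2$. Let $m_+$ and $m_-$ be the contributions of the close indices with $j\le K$ and $j>K$, respectively. Then $m_++m_-\ge0.9$.

In (16), take $B_{lj}=p_{ij}p_{il}$ when both indices are close, and $B_{lj}=0$ otherwise. Two close eigenvalues differ by at most $2\tau w_i/(1-\tau^2)$, so

$$
m_+m_-\le\frac{\tau}{c(1-\tau^2)}\le1.01\,\eta^{2/3}.
$$

It follows that $\min\{m_+,m_-\}\le3\eta^{2/3}$, and hence $\min\{q_i,e_i\}\le5\eta^{2/3}$.

*Part 3.* For a local maximizer, let $\mathcal I=\{i:e_i\le5\eta^{2/3}\}$. By part 2, each $q_i$ is within $\delta+5\eta^{2/3}$ of the indicator of $\mathcal I$. Since $\mathcal E$ lies in the row space of $X$, we also have $|\sum_iq_i-K|\le K\delta$. Hence

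$$
\big||\mathcal I|-K\big|\le7n\eta^{2/3}<1,
$$

so $|\mathcal I|=K$. As $n\ge2$, we have $5\eta^{2/3}<0.1$, and the errors lie in $\mathcal B_{\mathcal I}$. The sets $\mathcal B_{\mathcal I}$ are disjoint, and each corresponds to exactly one local maximizer. ∎
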